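# Sparse Recovery from Saturated Measurements: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foucart and Needham showed that sparse vectors can be reconstructed by $\ell_1$-minimization from Gaussian measurements that saturate beyond a threshold. Their theorem gives exact recovery at small magnitudes and approximate recovery at intermediate magnitudes. This note derives both parts from one short argument, which yields exact recovery in both regimes. The key observation is that no multiple of the reconstruction error can have larger saturated measurements, in absolute value, than the vector being reconstructed. A uniform law of large numbers, proved here in full, then forces the error to vanish. The only result quoted without proof is Hoeffding's inequality.

*Key words and phrases:* Compressive sensing, saturation, $\ell_1$-minimization, Maurey's empirical method.

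*AMS classification:* 94A12, 90C05, 60D05.

## 1 Introduction

This note gives a simple proof of the main theorem of Foucart and Needham [3]. We first recall the problem and the existing approaches to it. We then state the theorem, describe the new argument, and fix some notation.

### 1.1 Saturated measurements

Let $\mathbf A\in\mathbb R^{m\times N}$ have rows $\mathbf a_1^\top,\dots,\mathbf a_m^\top$, and let $\mathbf x\in\mathbb R^N$ be $s$-sparse, meaning that it has at most $s$ nonzero entries, where $1\le s\le N$. Sensors with threshold $\mu>0$ report $\mathbf y=\mathcal S(\mathbf A\mathbf x)$, where the function

$$\mathcal S(t)=\mathcal S_\mu(t):=\max\{-\mu,\min\{t,\mu\}\}$$

is applied entrywise. One attempts to retrieve $\mathbf x$ by solving

$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to }\ \mathcal S(\mathbf A\mathbf z)=\mathbf y. \tag{1}$$

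### 1.2 Earlier approaches

Saturation in compressive sensing was studied by Laska et al. [5], who either discard the saturated measurements or keep them as inequality constraints. Foucart and Needham [3] analyzed (1) for Gaussian matrices in two regimes. For small magnitudes, they combine the null space property of Gaussian matrices, a union bound over row-submatrices, and an $\ell_1$ restricted isometry property derived from [9]. For intermediate magnitudes, they show that an auxiliary vector is effectively sparse. They then control its direction through the tessellation theorem of [10], and its norm through Gaussian concentration of measure and a covering argument.

Foucart and Li [2] extended both regimes to inaccurate measurements. Sechaud et al. [11] obtained injectivity at small magnitudes for more general signal sets.

The closest later work is that of Abdalla, Freeman, Ramos, and Taylor [1], who use the theory of empirical processes to find sharp stability constants. Their Theorem 1.10(II) gives a lower Lipschitz bound for $\mathbf u\mapsto\mathcal S(\mathbf A\mathbf u)$ on bounded effectively sparse vectors, even for low thresholds. Exact recovery at intermediate magnitudes can be deduced from it, by comparing $\mathbf x$ with nearby points of the segment joining $\mathbf x$ to a solution of (1). We therefore claim no priority for exact recovery itself. Our contribution is the proof.

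### 1.3 Overview of the results

The statement to be proved is [3, Theorem 1].

**Theorem 1.** *Let the entries of $\mathbf A\in\mathbb R^{m\times N}$ be independent $\mathcal N(0,\sigma^2)$ variables. There are universal constants $\alpha,C,c,\gamma>0$ and, for each $\beta\ge\alpha$, constants $C_\beta,c_\beta>0$ depending only on $\beta$, with the following properties.*

*(a) If $m\ge Cs\ln(eN/s)$, then with probability at least $1-\gamma\exp(-cm)$, each $s$-sparse $\mathbf x$ with $\sigma\|\mathbf x\|_2\le\alpha\mu$ is the unique solution of (1) for $\mathbf y=\mathcal S(\mathbf A\mathbf x)$.*

*(b) If $\delta\in(0,1)$ and $m\ge C_\beta\delta^{-4}s\ln(eN/s)$, then with probability at least $1-\gamma\exp(-c_\beta\delta^2m)$, the bound $\|\mathbf x-\mathbf x^\sharp\|_2\le\delta\|\mathbf x\|_2$ holds for each $s$-sparse $\mathbf x$ with $\alpha\mu\le\sigma\|\mathbf x\|_2\le\beta\mu$ and each solution $\mathbf x^\sharp$ of (1) for $\mathbf y=\mathcal S(\mathbf A\mathbf x)$.*

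Both parts follow from Proposition 4 below, in which the error is zero and $\delta$ does not appear. In particular, we obtain the exponent $\delta^2m$ stated in Part (b), whereas the formal version of that part, [3, Proposition 9], has $\delta^4m$.

The idea is as follows. If $\mathbf z$ is feasible for (1), then any multiple $\mathbf u$ of $\mathbf z-\mathbf x$ satisfies

$$|\mathcal S(\langle\mathbf a_i,\mathbf u\rangle)|\le|\mathcal S(\langle\mathbf a_i,\mathbf x\rangle)|,\qquad i=1,\dots,m. \tag{2}$$

Indeed, the left-hand side is zero when $y_i$ is not saturated, and the right-hand side is maximal when $y_i$ is saturated. On the other hand, $\|\mathcal S(\mathbf A\mathbf u)\|_1/m$ is close to a strictly increasing function of $\|\mathbf u\|_2$, uniformly on an $\ell_1$-ball. A nonzero reconstruction error, stretched to be sufficiently longer than $\mathbf x$, would thus violate (2).

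The quantity $\|\mathcal S(\mathbf A\mathbf u)\|_1$ and the idea of its uniform concentration come from [3, Lemma 8], where they serve to compare magnitudes. The step we have not seen elsewhere is to apply them to the rescaled error through (2), which makes the other lemmas of [3] unnecessary. We also give a direct proof of the concentration, using Maurey's empirical method [8] and a bound on the columns of $\mathbf A$. For linear measurements, this pairing is due to Oliveira [7] and to Lecué and Mendelson [6, Lemma 2.7].

### 1.4 Notation

With $\mathbf A':=\mathbf A/\sigma$ and $\mathbf z':=\sigma\mathbf z/\mu$, we have $\mathcal S_\mu(\mathbf A\mathbf z)=\mu\,\mathcal S_1(\mathbf A'\mathbf z')$. This rescaling preserves minimizers and relative errors, so we assume from now on that

$$\sigma=\mu=1.$$

The canonical basis of $\mathbb R^N$ is $\mathbf e_1,\dots,\mathbf e_N$. We write $\mathbf v_T$ for the restriction of a vector $\mathbf v$ to an index set $T$, and $\overline T$ for the complement of $T$. With $g\sim\mathcal N(0,1)$, we set

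$$f(t):=\mathbb E\min\{t|g|,1\}\in[0,1],\qquad t\ge0.$$

The function $f$ is $1$-Lipschitz because $\mathbb E|g|\le1$. It is strictly increasing because, for $t<t'$, the inequality $\min\{t|g|,1\}\le\min\{t'|g|,1\}$ always holds and is strict when $0<|g|<1/t'$.

## 2 The bounded-magnitude regime

This section treats small and intermediate magnitudes together. Two lemmas provide the uniform law of large numbers, after which the argument is deterministic.

### 2.1 Auxiliary lemmas

We begin with Maurey's classical lemma. The finite set it produces does not depend on the norm, so we will be free to choose a norm that depends on $\mathbf A$.

**Lemma 2.** *Given $R>0$ and an integer $k\ge1$, let $G$ be the set of averages of $k$ vectors chosen, with repetition allowed, from $\{\pm R\mathbf e_1,\dots,\pm R\mathbf e_N\}$. Then*

$$N\le\operatorname{card}(G)\le\big(e(1+2N/k)\big)^k.$$

*Moreover, for any norm $\|\cdot\|$ on $\mathbb R^N$ induced by an inner product and any $\mathbf u$ with $\|\mathbf u\|_1\le R$, there is $\mathbf w\in G$ such that*

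$$\|\mathbf u-\mathbf w\|\le\frac{R}{\sqrt k}\,\max_j\|\mathbf e_j\|.$$

*Proof.* The set $G$ contains every $R\mathbf e_j$, and counting multisets gives $\operatorname{card}(G)\le\binom{2N+k-1}{k}\le(e(2N+k)/k)^k$.

Since $\mathbf u$ is a convex combination of the vectors $\pm R\mathbf e_j$, it is the mean of a random vector $\mathbf Z$ taking these values. The average $\mathbf W$ of $k$ independent copies of $\mathbf Z$ belongs to $G$, and

$$\mathbb E\|\mathbf u-\mathbf W\|^2=\frac{\mathbb E\|\mathbf Z\|^2-\|\mathbf u\|^2}{k}\le\frac{R^2}{k}\max_j\|\mathbf e_j\|^2.$$

Some realization $\mathbf w$ of $\mathbf W$ therefore satisfies the required bound. □

The next lemma uses Hoeffding's inequality [4]: the average of $m$ independent $[0,1]$-valued random variables deviates from its mean by more than $t>0$ with probability at most $2\exp(-2mt^2)$.

**Lemma 3.** *Let $\varepsilon\in(0,1)$ and $L\ge1$, and let $\mathbf A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1)$ entries. If $m\ge600L^2\varepsilon^{-4}s\ln(eN/s)$, then with probability at least $1-3\exp(-\varepsilon^2m/5)$,*

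$$\left|\frac1m\|\mathcal S(\mathbf A\mathbf u)\|_1-f(\|\mathbf u\|_2)\right|\le\varepsilon\qquad\text{for all }\mathbf u\in\mathbb R^N\text{ with }\|\mathbf u\|_1\le L\sqrt s. \tag{3}$$

*Proof.* Write $D(\mathbf u)$ for the expression inside the absolute value. Let $G$ be the set of Lemma 2 with $R:=L\sqrt s$ and $k:=\lceil36R^2/\varepsilon^2\rceil$. Since $s\le k\le37L^2\varepsilon^{-2}s$, the assumption on $m$ gives

$$\ln\operatorname{card}(G)\le k\ln(3eN/s)\le3k\ln(eN/s)\le\varepsilon^2m/5.$$

*Union bound.* For a fixed $\mathbf w$, the variables $|\mathcal S(\langle\mathbf a_i,\mathbf w\rangle)|$ are independent, lie in $[0,1]$, and have mean $f(\|\mathbf w\|_2)$. By Hoeffding's inequality,

$$\mathbb P\big(|D(\mathbf w)|>\varepsilon/2\big)\le2e^{-\varepsilon^2m/2}.$$

For a fixed $j$, Markov's inequality and $\mathbb E\,e^{g^2/4}=\sqrt2$ give

$$\mathbb P\big(\|\mathbf A\mathbf e_j\|_2^2>3m\big)\le e^{-3m/4}\,2^{m/2}\le e^{-2m/5}.$$

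Recall that $N\le\operatorname{card}(G)$. Hence, outside an event of probability at most $3\operatorname{card}(G)e^{-2\varepsilon^2m/5}\le3e^{-\varepsilon^2m/5}$, we have

$$|D(\mathbf w)|\le\varepsilon/2\ \text{ for all }\mathbf w\in G\qquad\text{and}\qquad\|\mathbf A\mathbf e_j\|_2^2\le3m\ \text{ for all }j. \tag{4}$$

*Extension to the $\ell_1$-ball.* Fix a matrix $\mathbf A$ satisfying (4). The norm defined by

$$\|\mathbf v\|^2:=\frac1m\|\mathbf A\mathbf v\|_2^2+\|\mathbf v\|_2^2$$

is induced by an inner product, and $\|\mathbf e_j\|\le2$ for all $j$. Given $\mathbf u$ with $\|\mathbf u\|_1\le R$, Lemma 2 supplies $\mathbf w\in G$ with $\|\mathbf u-\mathbf w\|\le2R/\sqrt k\le\varepsilon/3$. Using that $\mathcal S$ and $f$ are $1$-Lipschitz, and then the Cauchy–Schwarz inequality, we obtain

$$|D(\mathbf u)-D(\mathbf w)|\le\frac1m\|\mathbf A(\mathbf u-\mathbf w)\|_1+\|\mathbf u-\mathbf w\|_2\le\sqrt2\,\|\mathbf u-\mathbf w\|\le\frac\varepsilon2.$$

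Together with (4), this gives $|D(\mathbf u)|\le\varepsilon$. □

### 2.2 Main result

We can now prove exact recovery up to any prescribed magnitude.

**Proposition 4.** *Given $\beta\ge1$, set*

$$\varepsilon:=\frac{f(2\beta)-f(\beta)}{3}\in(0,1),\qquad C_\beta:=9600\,\beta^2\varepsilon^{-4},\qquad c_\beta:=\frac{\varepsilon^2}{5}.$$

*Let $\mathbf A\in\mathbb R^{m\times N}$ have independent $\mathcal N(0,1)$ entries. If $m\ge C_\beta s\ln(eN/s)$, then with probability at least $1-3\exp(-c_\beta m)$, each $s$-sparse $\mathbf x$ with $\|\mathbf x\|_2\le\beta$ is the unique solution of (1) for $\mathbf y=\mathcal S(\mathbf A\mathbf x)$.*

*Proof.* By Lemma 3, the bound (3) holds for $L=4\beta$ with the stated probability. We work on this event. Let $\mathbf x$ be supported on a set $T$ of size at most $s$ and satisfy $\|\mathbf x\|_2\le\beta$, so that $\|\mathbf x\|_1\le\beta\sqrt s$. Suppose that some $\mathbf z\ne\mathbf x$ is feasible for (1) and satisfies $\|\mathbf z\|_1\le\|\mathbf x\|_1$.

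We first apply the usual cone argument of compressive sensing to $\mathbf v:=\mathbf z-\mathbf x$. From

$$\|\mathbf x\|_1\ge\|\mathbf x+\mathbf v\|_1\ge\|\mathbf x\|_1-\|\mathbf v_T\|_1+\|\mathbf v_{\overline T}\|_1,$$

we get $\|\mathbf v\|_1\le2\|\mathbf v_T\|_1\le2\sqrt s\,\|\mathbf v\|_2$. The rescaled error $\mathbf u:=2\beta\,\mathbf v/\|\mathbf v\|_2$ thus satisfies

$$\|\mathbf u\|_2=2\beta\qquad\text{and}\qquad\|\mathbf u\|_1\le4\beta\sqrt s.$$

Next we check (2). If $|\langle\mathbf a_i,\mathbf x\rangle|<1$, then feasibility forces $\langle\mathbf a_i,\mathbf z\rangle=\langle\mathbf a_i,\mathbf x\rangle$, so $\langle\mathbf a_i,\mathbf u\rangle=0$. Otherwise $|\mathcal S(\langle\mathbf a_i,\mathbf x\rangle)|=1$, which is the largest value of $|\mathcal S|$. So (2) holds in both cases.

Averaging (2) over $i$ and applying (3) to $\mathbf u$ and to $\mathbf x$, we arrive at

$$f(2\beta)-\varepsilon\le\frac1m\|\mathcal S(\mathbf A\mathbf u)\|_1\le\frac1m\|\mathcal S(\mathbf A\mathbf x)\|_1\le f(\|\mathbf x\|_2)+\varepsilon\le f(\beta)+\varepsilon.$$

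This reads $3\varepsilon\le2\varepsilon$, a contradiction. As $\mathbf x$ is itself feasible, it is the unique solution of (1). □

*Proof of Theorem 1.* Take $\alpha=1$ and $\gamma=3$. Part (a) is Proposition 4 with $\beta=1$. For Part (b), the assumption on $m$ implies $m\ge C_\beta s\ln(eN/s)$ because $\delta<1$. Proposition 4 then gives $\mathbf x^\sharp=\mathbf x$ for all the vectors concerned, with probability at least $1-3\exp(-c_\beta m)\ge1-3\exp(-c_\beta\delta^2m)$. □

**Remark.** Feasibility of $\mathbf z$ was used only at the nonsaturated measurements. Proposition 4 therefore remains true if the saturated measurements are simply dropped from (1), as in the rejection strategy of [5].

**Remark.** The constants are polynomial in $\beta$. Indeed, $\min\{2t,1\}-\min\{t,1\}\ge1/3$ for $t\in[1/3,2/3]$, so for $\beta\ge1$,

$$\varepsilon\ge\frac19\,\mathbb P\Big(\frac13\le\beta|g|\le\frac23\Big)\ge\frac1{27\beta}\sqrt{\frac2\pi}\,e^{-2/9}\ge\frac1{45\beta}.$$

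Hence $C_\beta=O(\beta^6)$ and $1/c_\beta=O(\beta^2)$. Theorem 1 leaves this dependence unspecified, and we have not optimized it. For large $\beta$, the finer analysis of [1] leads to the better order $\beta^3\ln\beta$ for $C_\beta$.
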